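# Learning graphical models with few hidden variables: Quasi-polynomial time at any temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov random fields on $d$ binary variables whose potentials depend linearly on a hidden vector in $\mathbb R^r$. The class includes Ising models with hidden nodes, restricted Boltzmann machines, latent trait models and mixtures of graphical models. We assume only that the graph on the observed variables has bounded degree and that their conditional log-odds are bounded. The hidden vector may have any distribution and may act on every observed variable.

Our main theorem gives an algorithm that uses polynomially many samples, runs in time $\exp(O(r^2\log^2(d/\epsilon)))$, and returns a list containing an $\epsilon$-accurate estimate of all the potentials. With $(d/\epsilon)^{O(r)}$ samples and the same running time, we then learn the conditional law of each observed variable given the others, at any temperature. We also learn the joint law in total variation whenever the partition functions of the conditional models can be approximated. A lower bound shows that $d^{\Omega(r)}$ samples are necessary. The proof uses an entropy argument to find $O(r\log(d/\epsilon))$ observed variables that can imitate the response of any other variable to the hidden vector.

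## 1 Introduction

This paper concerns the following learning problem. We are given independent samples of $d$ binary variables, which would form a sparse Markov random field if a few further variables were held fixed. Those further variables are never observed, and each of them may influence all of the observed ones. How much time is needed to learn such a model?

The question arises in several areas. The hidden variables may be units of a Boltzmann machine, abilities of a test taker, or the label of a mixture component. Averaging over them typically produces interactions of every order on a complete graph. The efficient methods for fully observed models [6, 23, 27] therefore do not apply.

Bresler [6] raised the problem of extending such methods to hidden variables. Bresler and Buhai [7] asked when restricted Boltzmann machines (RBMs) can be learned much faster than $d^D$, where $D$ is the largest degree of a hidden unit. Existing answers are of three main kinds.

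- Some restrict the interactions. They require ferromagnetism together with bounded degrees [8, 18], large girth and correlation decay [2], or bounded total weight at each hidden unit [19].
- Others separate a sparse component from a low-rank one under incoherence conditions. This has been done for Gaussian models [10], and for Ising models with conditionally Gaussian hidden variables [25].
- A third group pays a doubly exponential price in the number $k$ of hidden units. The algorithm of [7] has exponent $2^k+1$ in the worst case. Treating an RBM as a mixture of $2^k$ product distributions [16, 12] gives exponent $O(4^k)$.

We show that a singly exponential dependence is possible without any of these restrictions, even when the observed variables interact strongly with one another. Theorem 1 recovers all potentials, up to a list, in time $\exp(O(r^2\log^2(d/\epsilon)))$. Corollary 1 turns the list into a single estimate of the conditional laws and of the dependence graph of the observed variables. Corollary 2 learns the joint law, provided that partition functions can be approximated once the hidden vector is fixed.

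At inverse polynomial accuracy, the running time is quasi-polynomial for polylogarithmic $r$, and subexponential for $r=o(\sqrt d/\log d)$. We know of no earlier subexponential algorithm for this class, even for an Ising model with one real hidden variable of arbitrary distribution. Theorem 2 shows that the sample size $d^{O(r)}$ in the two corollaries has the optimal order in the exponent.

Section 2 defines the model and the estimator. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs, with three lemmas proved in the appendices, and Section 5 lists what remains open.

**Notation.** For $x\in\{-1,1\}^d$ and $A\subseteq[d]$, we write $x^A=\prod_{j\in A}x_j$, and $x_A$ for the restriction of $x$ to $A$. The vectors $x^{i,+}$ and $x^{i,-}$ are obtained by setting $x_i$ to $+1$ and $-1$, and $x^{\oplus j}$ by flipping $x_j$. For a real multilinear polynomial $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients, and let $P_f(x)=e^{f(x)}/Z(f)$. Total variation distance is denoted by TV. Logarithms are natural, and running times count arithmetic operations.

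## 2 Hidden variables and list estimation

Let $\Phi^\star(x)=\sum_{A\ne\emptyset}\phi^\star_Ax^A$ be a polynomial with coefficients $\phi^\star_A\in\mathbb R^r$. Let $H\in\mathbb R^r$ have an arbitrary law $\nu$. Given $H=h$, the vector $X$ has law $P_{\langle h,\Phi^\star\rangle}$. We observe independent samples from the marginal

$$P=\int P_{\langle h,\Phi^\star\rangle}\,d\nu(h).\tag{1}$$

Two nodes are adjacent if they lie in a common set $A$ with $\phi^\star_A\neq0$. We write $N(i)$ for the neighbors of $i$. The vector

$$u_i(x):=\Phi^\star(x^{i,+})-\Phi^\star(x^{i,-})=2\sum_{A\ni i}\phi^\star_Ax^{A\setminus\{i\}}\tag{2}$$

depends only on $x_{N(i)}$. The log-odds of $X_i=1$, given $H=h$ and the other variables, equal $\langle h,u_i(x)\rangle$.

**Definition 1.** The family $\mathcal M(d,r,\Delta,\lambda)$ consists of the laws (1) such that $|N(i)|\le\Delta$ and $|\langle h,u_i(x)\rangle|\le\lambda$ for all $i$, all $x$ and all $h\in\operatorname{supp}\nu$.

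The learner knows only $(d,r,\Delta,\lambda)$. Throughout, $d\ge2$, $1\le r\le d$ and $\lambda\ge1$. We use $c$ for universal constants and $C$ for constants depending only on $(\Delta,\lambda)$.

### 2.1 Some motivating models

**Example 1 (Ising models with hidden nodes).** Consider $d$ observed spins $x$ and $k$ hidden spins $y$, with joint law proportional to

$$\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ib_ix_i+\sum_{i,l}W_{il}x_iy_l+g(y)\Big).$$

This is model (1) with $H=(1,y)$ and $r=k+1$. Here $\Delta$ is the degree of the graph of $J$, and we may take any $\lambda\ge2\max_i(\sum_j|J_{ij}|+|b_i|+\sum_l|W_{il}|)$. The function $g$ is arbitrary, and a hidden spin may have total weight of order $d$. RBMs have $J=0$ and linear $g$. ♣

**Example 2 (Latent traits).** In item response theory, $X_i$ records the answer to a question and $y\in\mathbb R^k$ describes the respondent. The conditional law is as in Example 1, with $J$ capturing dependence between related questions [13]. We allow any distribution of traits that keeps the log-odds bounded, so $P$ need not be a finite mixture. ♣

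**Example 3 (Mixtures of graphical models).** A mixture of $P_{f_1},\dots,P_{f_r}$ is obtained by taking $\Phi^\star=(f_1,\dots,f_r)$ and letting $H$ be a random coordinate vector. The components may have different graphs and higher-order interactions. In this case $\Delta$ is the degree of the union graph. ♣

### 2.2 Normal form and error measure

The pair $(\Phi^\star,\nu)$ can be changed by a linear map without changing the model. The following normalization is proved in Appendix A.

**Lemma 1.** After a linear change of variables that preserves the polynomials $\langle H,\Phi^\star\rangle$, we have $u_i(x)\in[-1,1]^r$ for all $i,x$, and $H\in[-\lambda,\lambda]^r$.

We fix such a representation, and measure the error of an estimate $\widehat\Phi$ by

$$e(\widehat\Phi):=\mathbb E\min\big\{1,\ \|\langle H,\widehat\Phi-\Phi^\star\rangle\|_1\big\}.$$

This quantity sums the errors in all fields and couplings, at a typical value of $H$. Appendix A shows that

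$$\mathrm{TV}(P_f,P_g)\le\|f-g\|_1.\tag{3}$$

Hence replacing $\Phi^\star$ by $\widehat\Phi$ in (1) moves $P$ by at most $e(\widehat\Phi)$, at any temperature.

The potentials are not identifiable in general. For instance, a hidden spin attached to two observed spins has the same effect as an edge between them. Our estimator therefore returns a list.

### 2.3 The estimator

Suppose that two non-adjacent nodes had the same vector (2). Exchanging their values would then preserve the likelihood for every value of $H$. Such a twin need not exist, so we build a substitute from a small set of nodes whose parameters are guessed.

Given an accuracy $\eta\in(0,1/2)$, define

$$\beta=\frac1{1+e^{\lambda+1}},\qquad p=2\beta^{\Delta+1},\qquad\theta=\beta^{2\Delta+1}\Big(\frac{\eta}{8\cdot4^\Delta d}\Big)^2,$$

$$\gamma=\frac1{\lceil4\cdot2^\Delta\lambda rd/\theta\rceil},\qquad s=\frac{144r}p\log\frac{432r}{p\gamma},\qquad\mathbb L=\gamma\mathbb Z^r\cap[-2,2]^r.$$

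**Almost periods.** For a law $\mu$ on $\gamma\mathbb Z^r$ and $v\in\gamma\mathbb Z^r$, let

$$t(\mu,v):=1-\sum_y\min\{\mu(y),\mu(y+v)\}$$

be the total variation distance between $\mu$ and its translate by $v$. This quantity is even and subadditive in $v$. It is convex in $\mu$, and it does not increase when $\mu$ is convolved with another law.

Let $g=(g_j)$ be a finite family in $\mathbb L$. For a set $I$ of its indices, let $\mu_I$ be the law of $\sum_{j\in I}b_jg_j$, where the $b_j\in\{0,1\}$ are independent fair bits. Define

$$D_g(v):=\mathbb E\,t(\mu_I,v),$$

where $I$ contains each index independently with probability $p$. The function $D_g$ is again even and subadditive.

**Guesses.** A *table* for node $j$ is a set $N_j\subseteq[d]\setminus\{j\}$ of size at most $\Delta$, together with a map $v_j:\{-1,1\}^{N_j}\to\mathbb L$. We evaluate $v_j$ on longer vectors by restriction. A *guess* consists of:

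- disjoint sets $S_1,S_2\subseteq[d]$, each of size at most $s$, with union $S$;
- a set $B\supseteq S$ of size at most $2s(\Delta+1)^2$, and a table for each $j\in B$;
- a pattern $\sigma_j\in\{-1,1\}^{N_j}$ for each $j\in S$.

Write $\bar S=S\cup\bigcup_{j\in S}N_j$. For $a\in\{1,2\}$, let $D_a$ be the function $D_g$ for the family $g=(v_j(\sigma_j))_{j\in S_a}$.

**Test statistics.** Given a guess, define

$$Y_a(x)=\sum_{j\in S_a:\,x_j=1}v_j(x),\qquad n_a(y;x)=\#\Big\{I\subseteq S_a:\sum_{j\in I}v_j(x)=y\Big\},$$

$$\psi_{a,v}(x)=\min\Big\{1,\ \frac{n_a(Y_a(x)-v;x)}{n_a(Y_a(x);x)}\Big\}.$$

The denominator is at least one. Call a set $R$ *admissible* for $i\notin B$ if $|R|\le2\Delta$ and $R$ is disjoint from $\bar S\cup\{i\}$. For such $R$, for $\sigma\in\{-1,1\}^R$ and for $v,w\in\mathbb L$, set

$$\Psi_{i,R,\sigma,v,w}=\mathbf 1\{x_R=\sigma\}\,\big(\mathbf 1\{x_i=1\}\psi_{1,-v}-\mathbf 1\{x_i=-1\}\psi_{1,v}\big)\,\big(\psi_{2,w-v}-\psi_{2,v-w}\big).\tag{4}$$

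This function of $x$ takes values in $[-1,1]$. Its first bracket compares node $i$ with a simulated node having vector $v$. Its second bracket measures the hidden vector in the direction $w-v$.

**Algorithm.** Carry out the following two steps for every guess.

1. For each $i\notin B$, search exhaustively for a table $(N_i,v_i)$ with $N_i\cap\bar S=\emptyset$ that satisfies both conditions below. Take any such table, and discard the guess if there is none.
   - **(T1)** Every value $v$ of $v_i$ has $D_1(v)\le1/6$ and $D_2(v)\le1/6$.
   - **(T2)** For every admissible $R\supseteq N_i$, every $\sigma\in\{-1,1\}^R$ and every $w\in\mathbb L$, the sample mean of $\Psi_{i,R,\sigma,v_i(\sigma),w}$ has absolute value at most $\theta$.
2. For each nonempty $A$, with $i=\min A$, let $\widehat\phi_A$ be half the coefficient of $x^{A\setminus\{i\}}$ in the multilinear expansion of $v_i$. Add $\widehat\Phi=\sum_A\widehat\phi_Ax^A$ to the list $\mathcal L$.

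Every member of $\mathcal L$ has at most $L:=2^\Delta d$ monomials, with coefficients in $[-1,1]^r$.

## 3 Main results and their consequences

We first state the guarantee for the list. We then derive consequences for prediction and for density estimation, and finish with a lower bound.

### 3.1 Results for general models

**Theorem 1.** Let $P\in\mathcal M(d,r,\Delta,\lambda)$ and $\eta\in(0,1/2)$. Given

$$n=\big\lceil C\,r\,(d/\eta)^4\log(d/\eta)\big\rceil$$

samples, the algorithm runs in time $\exp(Cr^2\log^2(d/\eta))$. With probability at least $1-\eta$, its list contains some $\widehat\Phi$ with $e(\widehat\Phi)\le\eta$.

**Scope of the guarantee.** The theorem needs no incoherence, correlation decay, separation of hidden states or lower bound on edge strengths. Its sample size is polynomial in both $d$ and $r$. The proof gives $C\le\exp(c\lambda(\Delta+1))$.

**Ingredients of the proof.** Several of the ingredients have precedents. Guessing a few coordinates and solving for the others is the strategy of Feldman, O'Donnell and Servedio [16]. Removing a nuisance parameter through its sufficient statistic is the principle of conditional likelihood [3]. The identity satisfied by $\psi_{a,v}$ is a form of Bennett's acceptance ratio [5]. Pairs of conditionally independent proxies are used in causal inference [24]. Our bound on $|S_a|$ is an entropy analogue of the maximal dissociated set argument in additive combinatorics [11]; see [22] for entropy increments and [14] for almost periods. The new step is to combine these into a test whose power is bounded below at every value of $H$.

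### 3.2 Results for prediction and graph selection

Define

$$m_i(x)=P(X_i=1\mid X_{-i}=x_{-i}),\qquad\iota_{ij}=\Big(\mathbb E\big(m_i(X)-m_i(X^{\oplus j})\big)^2\Big)^{1/2}.$$

For $j\neq i$, we have $\iota_{ij}=0$ exactly when $X_i$ and $X_j$ are independent given the other observed variables.

**Corollary 1.** Let $P\in\mathcal M(d,r,\Delta,\lambda)$ and $\epsilon\in(0,1/2)$. There is an algorithm that uses $(Cd/\epsilon)^{cr}$ samples, runs in time $\exp(Cr^2\log^2(d/\epsilon))$, and with probability at least $1-\epsilon$ returns:

(a) functions $\widehat m_i$ of $x_{-i}$ such that $\mathbb E(\widehat m_i(X)-m_i(X))^2\le\epsilon^2$ for all $i$;

(b) numbers $\widehat\iota_{ij}$ such that $|\widehat\iota_{ij}-\iota_{ij}|\le\epsilon$ for all $i\ne j$.

**Remarks.** The output is a single estimate, and no partition function is computed. If every nonzero $\iota_{ij}$ exceeds $2\epsilon$, then thresholding at $\epsilon$ recovers the Markov blanket of every observed variable. These blankets are the target of [7, 8, 18].

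### 3.3 Results for total variation

Call a family $\mathcal F$ of real polynomials *tractable* if membership can be decided in polynomial time and $Z(f)$ has a fully polynomial randomized approximation scheme on $\mathcal F$. Say that $\mathcal F$ *$\epsilon$-contains* the model if, for each $h\in\operatorname{supp}\nu$, it contains every $f$ with the following two properties:

- $\|f-\langle h,\Phi^\star\rangle\|_1\le\epsilon$;
- each nonzero coefficient of $f$ corresponds to a nonzero coefficient of $\langle h,\Phi^\star\rangle$ with the same sign.

**Corollary 2.** In the setting of Corollary 1, suppose that a known tractable family $\mathcal F$ $\epsilon$-contains the model. Then, with sample size and running time of the same form, one can compute a finite mixture $\widehat P$ of laws $P_f$, $f\in\mathcal F$, such that $\mathrm{TV}(\widehat P,P)\le\epsilon$ with probability at least $1-\epsilon$.

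**Remarks.** The hypothesis concerns only the model with $H$ held fixed. It holds in each of the following cases.

1. The graph is a forest, by dynamic programming. This includes $\Delta=0$, and hence RBMs.
2. The conditional models are ferromagnetic Ising models, and for each $h$ the fields have a common sign [20].
3. The conditional models are Ising models with $\max_i\sum_j|J_{ij}|\le1-2\kappa$ for a constant $\kappa\ge\epsilon$. Take $\mathcal F$ to be the Ising models with this sum at most $1-\kappa$. Their Glauber dynamics mix rapidly for all fields [9], so self-reducibility gives an approximation scheme [21].

The first two cases allow any temperature.

#### Comparison to mixture and RBM algorithms

For an RBM with $k$ hidden units, the algorithm of Chen and Moitra [12] takes time $(d/\epsilon)^{O(4^k)}$, up to a factor depending on $k$. It needs no bound on the log-odds, and it is faster than ours for constant $k$. For constant $\lambda$, our bound is smaller once $4^k\gg k^2\log(d/\epsilon)$. At $k=\log_2d$, for example, our bound is quasi-polynomial and theirs exceeds $2^d$.

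The bounds in [7, 19] allow many hidden units, but they are at least exponential in the degree or total weight of a hidden unit. Both quantities may be of order $d$ here.

For interacting observed variables, Anandkumar et al. [1] learn mixtures under rank and sparse-separator conditions. Shah et al. [26] estimate sample-specific fields, with errors governed by the metric entropy of a known parameter set. In our problem the subspace containing the fields is unknown.

Finally, mixtures of spherical Gaussians can be learned in time quasi-polynomial in the number of components [15, 17]. Those methods may well extend to product components. However, they rely on concentration of each component about its mean, which fails at low temperature.

### 3.4 Lower bounds

**Theorem 2.** Let $r\ge2$ and $\lambda\ge\log3$. Put

$$b=\Big\lfloor\frac{d-1}{r-1}\Big\rfloor,\qquad K=\Big\lfloor\sqrt{\frac b{8\log(800r)}}\Big\rfloor.$$

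If $1\le n\le K^{r-1}/2$, then all estimators based on $n$ samples satisfy

$$\sup_P\mathbb E\big(\widehat m_d(X)-m_d(X)\big)^2\ge\frac1{50},\qquad\sup_P\mathbb E\,\mathrm{TV}(\widehat P,P)\ge\frac1{200},$$

where the suprema range over $\mathcal M(d,r,0,\lambda)$.

Thus, for $2\le r\le d^{0.9}$ and a small constant accuracy, the optimal sample size in Corollaries 1 and 2 is $n^\star=d^{\Theta(r)}$. Our running time is $(n^\star)^{O(\log n^\star)}$.

## 4 Proofs

### 4.1 Proof of Theorem 1

We exhibit one correct guess, and show that every table accepted under that guess is accurate.

**Rounding.** Round each coordinate of each $\phi^\star_A$ to a nearest multiple of $\gamma$. Call the result $\widetilde\Phi$, and let $\widetilde u_i$ be its vectors (2). Zero coefficients stay zero, so we keep the same graph. At most $2^\Delta$ monomials contain a given node. Hence Lemma 1 and the choice of $\gamma$ give, for all $h\in\operatorname{supp}\nu$,

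$$\widetilde u_i(x)\in\mathbb L,\qquad|\langle h,\widetilde u_i(x)\rangle|\le\lambda+1,\qquad\|\langle h,\widetilde\Phi-\Phi^\star\rangle\|_1\le\theta/8.\tag{5}$$

Let $\widetilde{\mathbb E}$ denote expectation over $(H,X)$ in the model $(\widetilde\Phi,\nu)$. In this model, each spin takes each value with probability at least $\beta$, given $H$ and any set of other spins. By (3) and (5), the mean of any function with values in $[-1,1]$ differs by at most $\theta/4$ between the two models.

**The correct guess.** The next lemma is proved in Appendix B.

**Lemma 2.** Suppose that $g_1,\dots,g_m\in\mathbb L$ satisfy $D_{(g_1,\dots,g_{j-1})}(g_j)>1/6$ for every $j\le m$. Then $m\le s$.

Build $S_1$ greedily from the empty set. Suppose that some node $j$ at graph distance at least 3 from $S_1$ has a pattern $\sigma_j$ with $D_1(\widetilde u_j(\sigma_j))>1/6$. Then add $j$ to $S_1$, with this pattern and the table $(N(j),\widetilde u_j)$, and update $D_1$. When no such node remains, build $S_2$ in the same way, using $D_2$ and nodes at distance at least 3 from $S_1\cup S_2$. By Lemma 2, both sets have size at most $s$.

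Let $B$ be the set of nodes within distance 2 of $S$, and give each $j\in B$ the table $(N(j),\widetilde u_j)$. This defines a guess that does not depend on the data, and we use it from now on. It has three properties:

- the sets $\{j\}\cup N(j)$, $j\in S$, are pairwise disjoint;
- for $i\notin B$, the set $\{i\}\cup N(i)$ is disjoint from $\bar S$;
- for all $i\notin B$ and all $x$,

$$D_1(\widetilde u_i(x))\le1/6\quad\text{and}\quad D_2(\widetilde u_i(x))\le1/6.\tag{6}$$

**Means of the test statistics.** Fix $i\notin B$. Let $\mathcal G$ be the $\sigma$-field generated by $H$ and the spins outside $S\cup\{i\}$. No two nodes of $S\cup\{i\}$ are adjacent, so their spins are independent given $\mathcal G$. Let $q_a$ be the conditional law of $Y_a(X)$ given $\mathcal G$ in the rounded model, and put $\rho_a(v)=\widetilde{\mathbb E}[\psi_{a,-v}\mid\mathcal G]$. The following lemma is proved in Appendix C.

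**Lemma 3.** Let $a\in\{1,2\}$ and $v\in\gamma\mathbb Z^r$.

(a) We have $\widetilde{\mathbb E}[\psi_{a,v}\mid\mathcal G]=e^{\langle H,v\rangle}\rho_a(v)$ and $\rho_a(v)\ge\min\{1,e^{-\langle H,v\rangle}\}\,(1-t(q_a,v))$.

(b) For every admissible $R$, we have $\widetilde{\mathbb E}[t(q_a,v)\mid H,X_R]\le D_a(v)$.

These two facts determine the behavior of the statistic (4).

**Lemma 4.** Let $R\supseteq N(i)$ be admissible, let $\sigma\in\{-1,1\}^R$, and put $u=\widetilde u_i(\sigma)$.

(a) For every $w\in\mathbb L$, we have $\widetilde{\mathbb E}\,\Psi_{i,R,\sigma,u,w}=0$.

(b) If $v\in\mathbb L$ satisfies $D_1(v)\le1/6$ and $D_2(v)\le1/6$, then

$$\widetilde{\mathbb E}\,\Psi_{i,R,\sigma,v,u}\ge\frac{\beta^{2\Delta+1}}8\,\mathbb E\min\{1,\langle H,u-v\rangle^2\}.$$

*Proof.* The event $\{X_R=\sigma\}$ belongs to $\mathcal G$, and we work on this event. Given $\mathcal G$, the first bracket in (4) depends only on $(X_i,X_{S_1})$ and the second only on $X_{S_2}$. The two brackets are therefore conditionally independent.

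Write $\xi=\langle H,u\rangle$ and $\zeta=\langle H,v\rangle$. The spin $X_i$ has log-odds $\xi$ and is conditionally independent of $X_{S_1}$. By Lemma 3(a), the first bracket has conditional mean

$$M_1=\rho_1(v)\,\frac{e^\xi-e^\zeta}{1+e^\xi}.$$

This vanishes when $v=u$, which proves (a).

For $w=u$, the second bracket has conditional mean

$$M_2=\rho_2(u-v)\,(e^{\xi-\zeta}-1).$$

In particular, $M_1M_2\ge0$. Put $z=1-e^{-|\xi-\zeta|}$, $t_1=t(q_1,v)$ and $t_2=t(q_2,u-v)$. Lemma 3(a) gives $|M_2|\ge(1-t_2)z$.

For $M_1$, note that $|e^\xi-e^\zeta|=e^{\max(\xi,\zeta)}z$ and that $\min\{1,e^{-\zeta}\}e^{\max(\xi,\zeta)}\ge\min\{1,e^\xi\}$. Hence

$$|M_1|\ge\frac{(1-t_1)z}{1+e^{|\xi|}}\ge\beta(1-t_1)z.$$

It follows that $M_1M_2\ge\beta(1-t_1-t_2)z^2$.

Now condition on $(H,X_R)$, which determines $z$. By (6) and subadditivity, $D_2(u-v)\le1/3$. Lemma 3(b) then shows that $1-t_1-t_2$ has conditional mean at least $1-\frac16-\frac13=\frac12$. Finally, the event $\{X_R=\sigma\}$ has probability at least $\beta^{2\Delta}$ given $H$, and $z\ge\frac12\min\{1,|\xi-\zeta|\}$. Multiplying these bounds proves (b). ∎

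**Accuracy.** The correct guess defines at most $d(2d+1)^{2\Delta}|\mathbb L|^2$ statistics. We have $|\mathbb L|\le(5/\gamma)^r$ and $\log(1/\gamma)\le C\log(d/\eta)$. By Hoeffding's inequality, a given sample mean deviates from its expectation by more than $\theta/2$ with probability at most $2e^{-n\theta^2/8}$. For the stated $n$, a union bound shows that, with probability at least $1-\eta$, every sample mean is within $\theta$ of its mean in the rounded model. Assume that this event holds.

Let $i\notin B$. By (6) and Lemma 4(a), the table $(N(i),\widetilde u_i)$ satisfies (T1) and (T2). The guess is therefore not discarded.

Let $(N_i,v_i)$ be the table that the algorithm selects. The set $R_i=N_i\cup N(i)$ is admissible. For $\sigma\in\{-1,1\}^{R_i}$, condition (T2) with $w=\widetilde u_i(\sigma)$ shows that the left side of Lemma 4(b), with $v=v_i(\sigma)$, is at most $2\theta$. By the Cauchy–Schwarz inequality,

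$$\mathbb E\min\{1,|\langle H,v_i(\sigma)-\widetilde u_i(\sigma)\rangle|\}\le4\sqrt{\theta/\beta^{2\Delta+1}}=\frac\eta{2\cdot4^\Delta d}.\tag{7}$$

Each coefficient of a real function $f$ on $\{-1,1\}^{R_i}$ is bounded by the average of $|f|$, so $\|f\|_1\le\sum_\sigma|f(\sigma)|$. Also, step 2 of the algorithm applied to the tables $\widetilde u_i$ returns $\widetilde\Phi$. Consequently,

$$\|\langle H,\widehat\Phi-\widetilde\Phi\rangle\|_1\le\sum_{i\notin B}\ \sum_{\sigma\in\{-1,1\}^{R_i}}|\langle H,v_i(\sigma)-\widetilde u_i(\sigma)\rangle|.$$

The sum has at most $4^\Delta d$ terms, and $\min\{1,\cdot\}$ is subadditive. Thus (5) and (7) give $e(\widehat\Phi)\le\eta/2+\theta/8\le\eta$.

**Running time.** Put $\ell=r\log(d/\eta)$, so that $s\le C\ell$. A node has at most $(d+1)^\Delta|\mathbb L|^{2^\Delta}\le e^{C\ell}$ tables. A guess specifies at most $C\ell$ nodes, with their tables and patterns, so there are at most $e^{C\ell^2}$ guesses. Each value of $D_a$ or $\psi_{a,v}$ can be computed in time $e^{C\ell}$ by enumerating subsets of $S_a$. One guess is therefore processed in time $e^{C\ell}$. This completes the proof. ∎

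### 4.2 Proof of Corollary 1

We use the following inequality from Appendix A. If a law $Q$ has conditional probabilities $m_i'$, then

$$\mathbb E_P|m_i(X)-m_i'(X)|\le4\,\mathrm{TV}(P,Q).\tag{8}$$

Apply Theorem 1 with $\eta=\epsilon^2/64$. Partition $[-L,L]^{2r}$ into $M=\lceil4r\lambda L/\epsilon\rceil^{2r}$ cubes of side at most $\epsilon/(2r\lambda)$. Let $\mathcal H_i$ consist of all $[0,1]$-valued functions that, for some $\widehat\Phi\in\mathcal L$, depend only on the cube containing $(\widehat\Phi(x^{i,+}),\widehat\Phi(x^{i,-}))$.

**Approximation error.** Take $\widehat\Phi\in\mathcal L$ with $e(\widehat\Phi)\le\eta$, and let $Q$ be the law (1) for $(\widehat\Phi,\nu)$. By (3), $\mathrm{TV}(P,Q)\le\eta$. We can write $Q(x)=G(\widehat\Phi(x))$, where

$$G(y)=\int\frac{e^{\langle h,y\rangle}}{Z(\langle h,\widehat\Phi\rangle)}\,d\nu(h).$$

By Lemma 1, $\log G$ is $r\lambda$-Lipschitz in the maximum norm. The log-odds of $m_i'(x)$ equal $\log G(\widehat\Phi(x^{i,+}))-\log G(\widehat\Phi(x^{i,-}))$, so they vary by at most $\epsilon$ within a cube. Hence $m_i'$ varies by at most $\epsilon/4$ within a cube. By (8), some member of $\mathcal H_i$ is within $\epsilon/4+2\sqrt\eta=\epsilon/2$ of $m_i$ in $L^2(P)$.

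**Estimation error.** Let $\widehat m_i$ be the least-squares fit of $\mathbf 1\{X_i=1\}$ over $\mathcal H_i$, on a fresh sample. It is computed by averaging within cubes for each member of $\mathcal L$.

Rounding function values down to multiples of $\epsilon^2/32$ changes the squared loss by at most $\epsilon^2/16$. It leaves at most $|\mathcal L|(33/\epsilon^2)^M$ functions. By Hoeffding's inequality, a sample of size

$$c\,\epsilon^{-4}\big(\log|\mathcal L|+M\log(d/\epsilon)\big)\le(Cd/\epsilon)^{cr}$$

makes all empirical risks accurate to $\epsilon^2/4$, over all $i$ and all of $\mathcal H_i$, with probability at least $1-\epsilon/2$. The excess risk of a function equals its squared $L^2(P)$ distance from $m_i$. Therefore $\mathbb E(\widehat m_i-m_i)^2\le\epsilon^2/4+\epsilon^2/2$, which proves (a).

For (b), apply (a) with accuracy $\epsilon'=\epsilon e^{-\lambda/2}/4$. The bound $P(x^{\oplus j})\le e^\lambda P(x)$ holds given each $h$, and hence for the mixture. So replacing $m_i$ by $\widehat m_i$ changes $\iota_{ij}$ by at most $(1+e^{\lambda/2})\epsilon'\le\epsilon/2$. A further $c\epsilon^{-4}\log(d/\epsilon)$ samples estimate the squares of all the resulting quantities to within $\epsilon^2/4$, with probability at least $1-\epsilon/2$. Taking square roots proves (b). ∎

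### 4.3 Proof of Corollary 2

Let $\alpha=c\epsilon^4/d^2$ and $\Lambda=\log(2^d/\alpha)$. Choose $c$ small enough that $3\alpha(1+\Lambda)\le\epsilon^2/8$. Put $\tau=\alpha/(2L)$, and apply Theorem 1 with $\eta=\alpha\tau/4$.

Let $\Gamma$ be a grid that approximates $[-\lambda,\lambda]^r$ to within $\tau/(4rL)$ in the maximum norm, with $|\Gamma|\le(Cd/\epsilon)^{cr}$. For $\widehat\Phi\in\mathcal L$ and $g\in\Gamma$, obtain $f_g$ from $\langle g,\widehat\Phi\rangle$ by deleting all coefficients of absolute value less than $\tau$. Let $\mathcal Q(\widehat\Phi)$ be the set of mixtures of those $P_{f_g}$ for which $f_g\in\mathcal F$. For a law $Q$, write $Q^\alpha=(1-\alpha)Q+\alpha2^{-d}$.

**Approximation error.** Take $\widehat\Phi\in\mathcal L$ with $e(\widehat\Phi)\le\eta$. By Markov's inequality, $\|\langle h,\widehat\Phi-\Phi^\star\rangle\|_1\le\tau/4$ on a set of $\nu$-measure at least $1-\alpha$. For such an $h$ and a nearest grid point $g$,

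$$\|\langle g,\widehat\Phi\rangle-\langle h,\Phi^\star\rangle\|_1\le\tau/2.$$

Every coefficient retained in $f_g$ therefore corresponds to a nonzero true coefficient with the same sign. Moreover, $\|f_g-\langle h,\Phi^\star\rangle\|_1\le\tau/2+L\tau\le\alpha\le\epsilon$. Thus $f_g\in\mathcal F$, and (3) shows that some $Q\in\mathcal Q(\widehat\Phi)$ has $\mathrm{TV}(P,Q)\le2\alpha$.

For $y\ge y'>0$ we have $y\log(y/y')\le(y-y')(1+\log(y/y'))$. Since $P/Q^\alpha\le e^\Lambda$, this gives

$$\mathrm{KL}(P\|Q^\alpha)\le(1+\Lambda)\,\mathrm{TV}(P,Q^\alpha)\le3\alpha(1+\Lambda)\le\epsilon^2/8.$$

**Estimation error.** Approximate all the required values $Z(f_g)$ to within factors $e^{\pm\alpha}$, with total failure probability at most $\epsilon/4$. This changes each $\log Q^\alpha(x)$ by at most $\alpha$. Using these values and a fresh sample, maximize the sample mean of $\log Q^\alpha$ over $\bigcup_{\widehat\Phi\in\mathcal L}\mathcal Q(\widehat\Phi)$, to within $\epsilon^2/8$. For each $\widehat\Phi$ this is a concave maximization over a simplex, which the ellipsoid method solves in time $(Cd/\epsilon)^{cr}$. Call the result $\widehat P$.

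The loss $-\log Q^\alpha(x)$ lies in $[0,\Lambda]$, and it is $e^\Lambda$-Lipschitz in the $\ell_1$ norm of the mixture weights. Apply Hoeffding's inequality on a net of weights for each $\widehat\Phi$. With

$$c\Lambda^2\epsilon^{-4}\big(\log|\mathcal L|+|\Gamma|(\Lambda+\log(|\Gamma|/\epsilon))\big)\le(Cd/\epsilon)^{cr}$$

samples, all empirical losses are accurate to $\epsilon^2/16$ with probability at least $1-\epsilon/4$. On these events,

$$\mathrm{KL}(P\|\widehat P^\alpha)\le\frac{\epsilon^2}8+\frac{\epsilon^2}8+2\cdot\frac{\epsilon^2}{16}+2\alpha\le\frac{\epsilon^2}2.$$

Pinsker's inequality gives $\mathrm{TV}(P,\widehat P)\le\epsilon/2+\alpha\le\epsilon$. ∎

### 4.4 Proof of Theorem 2

Choose $r-1$ disjoint blocks of $b$ nodes in $[d-1]$. Set $u_i=e_a$ on block $a$, set $u_d=e_r$, and set $u_i=0$ elsewhere. Let $U$ be uniform on $[K]^{r-1}$, and fix a function $\omega:[K]^{r-1}\to\{-1,1\}$.

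Define $H$ as a function of $U$ so that a spin in block $a$ equals 1 with probability $\frac14+\frac{U_a}{2K}$, and spin $d$ equals 1 with probability $V=\frac12+\frac14\omega(U)$. All log-odds are at most $\log3$ in absolute value. The model therefore belongs to $\mathcal M(d,r,0,\lambda)$.

By Hoeffding's inequality, rounding the block frequencies recovers $U$ except with probability $2re^{-b/(8K^2)}\le1/400$. Since $m_d(X)=\mathbb E[V\mid X_{-d}]$ is the best predictor of $V$ from $X_{-d}$,

$$\mathbb E(m_d(X)-V)^2\le\tfrac14\cdot\tfrac1{400}=40^{-2}.$$

Now draw $\omega$ uniformly at random. With probability at least $1/2$, the value of $U$ in a fresh sample differs from its values in all $n$ training samples. On that event, $\omega(U)$ is a fair sign independent of the training data and of $X_{-d}$. Hence $\mathbb E(\widehat m_d(X)-V)^2\ge1/32$. The triangle inequality gives

$$\mathbb E(\widehat m_d(X)-m_d(X))^2\ge\big(32^{-1/2}-40^{-1}\big)^2\ge1/50$$

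on average over $\omega$, and hence for some $\omega$. For the second claim, apply this bound to the conditional probability of $\widehat P$ and use (8). ∎

## 5 Discussion

We have shown that $r$ hidden variables of unrestricted degree can be handled in time singly exponential in $r^2\log^2(d/\epsilon)$. The only structural assumptions are bounded degree and bounded log-odds at the observed nodes. For prediction and density estimation, the exponent of the sample size has the optimal order.

Three questions remain open. First, our running time is quasi-polynomial even for fixed $r$, because the tables on $B$ are enumerated. We do not know whether time $(d/\epsilon)^{O(r)}$ is achievable. Second, Corollary 2 uses partition functions to fit mixture weights and to choose from the list. It is unclear whether an accurate description of the joint law can always be found without them. Third, the constant in the exponent grows exponentially with $\lambda(\Delta+1)$. It would be interesting to improve this dependence, and to replace bounded degree by a bound on the total weight at each observed node.

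## Appendix A: Proof of Lemma 1 and two inequalities

Let $\mathcal U$ be the finite set of all vectors $u_i(x)$. Choose a basis $w_1,\dots,w_{r'}$ of its span from $\mathcal U$, with maximal volume. This is a barycentric spanner [4]. By Cramer's rule, each member of $\mathcal U$ has coordinates in $[-1,1]$ in this basis.

By (2), each $\phi_A^\star$ lies in the span of $\mathcal U$. Replace $\phi^\star_A$ by its coordinate vector, and replace $H$ by $(\langle H,w_a\rangle)_{a\le r'}$. Pad both with zeros if $r'<r$. All inner products are preserved, and $|\langle H,w_a\rangle|\le\lambda$ by Definition 1. This proves Lemma 1.

To prove (3), fix an event $E$. The derivative of $P_{f+z(g-f)}(E)$ with respect to $z$ is the covariance of $\mathbf 1_E$ and $g-f$ under that law. Its absolute value is at most $\max_x|g(x)-f(x)|\le\|g-f\|_1$. Integrate over $z\in[0,1]$.

To prove (8), write $z$ for $x_{-i}$. Then

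$$P(z)\,|m_i(z)-m'_i(z)|\le|P(1,z)-Q(1,z)|+m_i'(z)\,|Q(z)-P(z)|.$$

Each term on the right sums over $z$ to at most $2\,\mathrm{TV}(P,Q)$. Where $Q(z)=0$, the inequality holds for any choice of $m_i'(z)\in[0,1]$. ∎

## Appendix B: Proof of Lemma 2

Let $I\subseteq[m]$ contain each index independently with probability $p$. Define $\mathcal E_j=\mathbb E\,\mathrm{Ent}(\mu_{I\cap[j]})$, where Ent is Shannon entropy. Then $\mathcal E_0=0$.

Fix $j$. Write $\mu=\mu_{I\cap[j-1]}$, let $\mu'$ be its translate by $g_j$, and put $\bar\mu=(\mu+\mu')/2$. The law $\mu_{I\cap[j]}$ equals $\bar\mu$ if $j\in I$, and equals $\mu$ otherwise. Since $\mu$ and $\mu'$ have the same entropy, Pinsker's inequality gives

$$\mathrm{Ent}(\bar\mu)-\mathrm{Ent}(\mu)=\tfrac12\mathrm{KL}(\mu\|\bar\mu)+\tfrac12\mathrm{KL}(\mu'\|\bar\mu)\ge\tfrac12t(\mu,g_j)^2.$$

By Jensen's inequality and the hypothesis, $\mathcal E_j-\mathcal E_{j-1}\ge p/72$.

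Each coordinate of a subset sum of $g_1,\dots,g_m$ is a multiple of $\gamma$ in a fixed interval of length at most $2m$. For $m\ge1$, it follows that $\mathcal E_m\le r\log(3m/\gamma)$. Setting $a=72r/p$, we obtain

$$m\le a\log\frac{3m}\gamma=a\log\frac m{2a}+a\log\frac{6a}\gamma\le\frac m2+a\log\frac{6a}\gamma.$$

Thus $m\le2a\log(6a/\gamma)=s$. ∎

## Appendix C: Proof of Lemma 3

**Part (a).** For $j\in S_a$, the vector $\widetilde u_j(X)$ is $\mathcal G$-measurable. So is $n(y):=n_a(y;X)$. Given $\mathcal G$, the spins in $S_a$ are independent with log-odds $\langle H,\widetilde u_j(X)\rangle$. Hence $q_a(y)=n(y)e^{\langle H,y\rangle}/Z_a$ for a normalizing constant $Z_a$. It follows that

$$\rho_a(v)=\frac1{Z_a}\sum_y\min\{n(y),n(y+v)\}e^{\langle H,y\rangle}=\sum_y\min\{q_a(y),\,e^{-\langle H,v\rangle}q_a(y+v)\}.$$

The last expression gives the lower bound on $\rho_a(v)$. Similarly,

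$$\widetilde{\mathbb E}[\psi_{a,v}\mid\mathcal G]=\frac1{Z_a}\sum_y\min\{n(y),n(y-v)\}e^{\langle H,y\rangle}.$$

Substituting $y+v$ for $y$ shows that this equals $e^{\langle H,v\rangle}\rho_a(v)$.

**Part (b).** Let $E=\{j\in S_a:X_{N(j)}=\sigma_j\}$, and let $\mu_I$ refer to the family $g_j=\widetilde u_j(\sigma_j)$, $j\in S_a$.

A Bernoulli law with mean in $[\beta,1-\beta]$ is a mixture of a fair bit, with weight $2\beta$, and another Bernoulli law. Apply this decomposition to each spin in $S_a$, given $\mathcal G$. Let $F$ be the set of spins that use the fair bit. It contains each index independently with probability $2\beta$, and it is independent of $\mathcal G$.

Given $\mathcal G$ and $F$, the law of $Y_a$ is the convolution of $\mu_{E\cap F}$ with another law. Since $t$ is convex and does not increase under convolution,

$$t(q_a,v)\le\mathbb E_F\,t(\mu_{E\cap F},v).\tag{9}$$

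The right side is non-increasing in the set $E$, again by the convolution property.

Now condition only on $(H,X_R)$, and reveal the vectors $X_{N(j)}$, $j\in S_a$, one at a time. The sets $N(j)$ are pairwise disjoint and disjoint from $R$. Hence each event $\{j\in E\}$ has probability at least $\beta^\Delta$, given everything revealed earlier. By sequential coupling, $E$ stochastically dominates a set $E_0$ that contains each index independently with probability $\beta^\Delta$.

The intersection of $E_0$ with an independent copy of $F$ contains each index independently with probability $2\beta^{\Delta+1}=p$. Taking conditional expectations in (9) therefore gives $\widetilde{\mathbb E}[t(q_a,v)\mid H,X_R]\le D_a(v)$. ∎
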